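\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[A sharp stability theorem for mixtures]{A sharp stability theorem for mixtures of light-tailed zero-free laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fraiman, Moreno and Ransford deduced from a theorem of Borel that finite mixtures of laws with zero-free entire characteristic functions are identifiable. We determine how stable this identification is. Consider mixtures of at most $m$ such laws on $\RR^d$, with cumulant generating functions at most $K\exp(\|\xi\|^a)$, where $m\ge2$, $a\ge1$, $d$ and $K$ are fixed. We construct examples in which an error $\eps$ in the mixture causes a Wasserstein error of order $(\log\log(1/\eps)/\log(1/\eps))^{1/a}$ in the mixing measure, and we prove that nothing worse can happen. This also gives the minimax rate of estimation. The upper bound rests on a version of Borel's theorem for approximate relations in a disc.

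We also show that, in the same authors' Cram\'er--Wold theorems for Gaussian and $t$-mixtures, which allow any strong sm-uniqueness set of directions, the optimal number of lines is $m(d^2+d-2)/2+1$.
\end{abstract}

\keywords{Identifiability, mixture, characteristic function, Borel's theorem, minimax rate, projection}

\maketitle

\section{Introduction}

A family of probability measures is identifiable if every finite mixture of its members determines the components and their weights. Many parametric families have this property. For nonparametric families one usually needs extra information, such as several observations known to come from the same component (see for example \cite{VS19}).

A notable exception was found by Fraiman, Moreno and Ransford \cite{FMR24}. Call a law on $\RR^d$ \emph{zero-free} if its characteristic function extends to an entire function without zeros in $\CC^d$. Using Borel's generalization of Picard's theorem \cite{Bo97}, they showed that the zero-free laws form an identifiable family \cite[Theorem~3.3]{FMR24}. This family is infinite-dimensional: it contains every infinitely divisible law having all exponential moments.

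The main question of this article is how far that theorem can be made quantitative. If two mixtures agree to within $\eps$, how close must their components and weights be? For Gaussian mixtures and other standard parametric models, with parameters in a compact set, the answer is a power of $\eps$ (see \cite{HK18,HN16,MV10}). We show that for zero-free laws it is logarithmic, even under a tail bound of Poisson type, and we find its exact order on a whole scale of tail bounds.

The article is organized as follows.

Section~\ref{S:main} contains the main result, Theorem~\ref{T:main}. For a bounded number of zero-free components with cumulant generating functions at most $K\exp(\|\xi\|^a)$, where $a\ge1$, the worst-case Wasserstein error has order
\[
\Bigl(\frac{\log\log(1/\eps)}{\log(1/\eps)}\Bigr)^{1/a}.
\]
The examples giving the lower bound are constructed in the same section. They involve only three laws.

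The upper bound is harder, because we assume neither that the components are separated nor that the weights are bounded below. It depends on a result in function theory, Theorem~\ref{T:borel}, to which Section~\ref{S:borel} is devoted. In Section~\ref{S:upper} we deduce the upper bound and the corresponding minimax rate.

Section~\ref{S:lines} is independent of the rest. It concerns the Cram\'er--Wold theorems of \cite{FMR24}, by which mixtures of $m$ Gaussian or $t$-distributions are distinguished by any $(2m-1)(d^2+d-2)/2+1$ lines in general position with respect to quadratic forms. We show that $2m-1$ can be replaced by $m$, and that, for all $d,m\ge2$, the statement then becomes false with one line fewer.

Section~\ref{S:conclusion} records some questions that we leave open.

\section{A stability theorem for mixtures}\label{S:main}

\subsection{Introduction}

We write $\phi_P$ for the characteristic function of a law $P$. If $P$ is zero-free, then there is a unique entire function $g_P$ such that $g_P(0)=0$ and
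\[
\int e^{\zeta\cdot x}\,dP(x)=\exp g_P(\zeta)\quad(\zeta\in\CC^d).
\]
On $\RR^d$, this is the cumulant generating function of $P$. Given $a,K>0$, we denote by $\cZ=\cZ(d,a,K)$ the set of zero-free laws on $\RR^d$ satisfying
\begin{equation}\label{E:tail}
g_P(\xi)\le K\exp(\|\xi\|^a)\quad(\xi\in\RR^d).
\end{equation}
The moments of each order are uniformly bounded on $\cZ$. The range of interest is $a\ge1$, for the following reasons.

\begin{itemize}
\item If $a<1$, then $\cZ$ contains only (possibly degenerate) Gaussian laws. This follows by applying Ostrovskii's solution of Linnik's conjecture to each one-dimensional projection (see \cite{VOU91}).
\item Each infinitely divisible law whose L\'evy measure is carried by the unit ball belongs to $\cZ(d,1,K)$ for some $K$.
\end{itemize}

We equip $\cZ$ with the Wasserstein distance
\[
W(P,Q):=\sup_f\Bigl|\int f\,d(P-Q)\Bigr|,
\]
where $f$ runs over the $1$-Lipschitz functions on $\RR^d$. Then $\cZ$ has finite diameter.

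A \emph{mixing measure} is a finitely supported probability measure $\Lambda=\sum_j\lambda_j\delta_{P_j}$ on $\cZ$, and the associated mixture is $P_\Lambda:=\sum_j\lambda_jP_j$. Let $\cM_m$ be the set of mixing measures with at most $m$ atoms. As in \cite{HK18,HN16}, we compare mixing measures by their own Wasserstein distance,
\[
\cW(\Lambda,\Lambda'):=\sup_\psi\Bigl|\int\psi\,d(\Lambda-\Lambda')\Bigr|,
\]
where $\psi$ runs over the real $1$-Lipschitz functions on $(\cZ,W)$.

\subsection{Stability and the minimax rate}

Let $\BB$ be the closed unit ball of $\RR^d$, let $\|\mu\|_\TV:=|\mu|(\RR^d)$, and set
\[
\omega(\eps):=\Bigl(\frac{\log\log(1/\eps)}{\log(1/\eps)}\Bigr)^{1/a}.
\]

\begin{theorem}\label{T:main}
Let $d\ge1$, $m\ge2$, $a\ge1$ and $K>0$. There are constants $c,C,\eps_0>0$, depending only on these parameters, such that the following statements hold for $0<\eps<\eps_0$.
\begin{enumerate}[\normalfont(i)]
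\item If $\Lambda,\Lambda'\in\cM_m$ and $|\phi_{P_\Lambda}-\phi_{P_{\Lambda'}}|\le\eps$ on $\BB$, then $\cW(\Lambda,\Lambda')\le C\omega(\eps)$.
\item There exist $P_+,P_-,Q\in\cZ$, whose means are pairwise at least $c\,\omega(\eps)$ apart, such that
\[
\bigl\|\tfrac12(P_++P_-)-Q\bigr\|_\TV\le\eps.
\]
If $a<2$, then they can be chosen to be infinitely divisible.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) In part~(ii), the mixing measures $\frac12(\delta_{P_+}+\delta_{P_-})$ and $\delta_Q$ are at $\cW$-distance at least $c\,\omega(\eps)$. So part~(i) is sharp, and it remains so if the mixtures are assumed to be $\eps$-close in total variation.

(ii) The order of the error is the same for every $m\ge2$. In parametric models, by contrast, the exponent deteriorates as $m$ grows \cite{HK18}.
\end{remarks}

\begin{theorem}\label{T:minimax}
With the same parameters, there are constants $c,C>0$ such that, for all sufficiently large $N$,
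\[
c\Bigl(\frac{\log\log N}{\log N}\Bigr)^{1/a}
\le\inf_{\hat\Lambda}\sup_{\Lambda\in\cM_m}\EE\,\cW(\hat\Lambda,\Lambda)
\le C\Bigl(\frac{\log\log N}{\log N}\Bigr)^{1/a}.
\]
The infimum is over all $\cM_m$-valued estimators based on $N$ independent observations from $P_\Lambda$.
\end{theorem}

\subsection{The examples}

The construction starts from the identity $\frac12(1+z)+\frac12(1-z)=1$. We replace $1\pm z$ by exponentials of Taylor polynomials of $\log(1\pm z)$, and then reduce the error by smoothing. The next lemma provides the smoothing kernel. Only its easy case $k=1$ is needed when $a<2$.

\begin{lemma}\label{L:kernel}
For each integer $k\ge1$, there exist $C>0$ and $\gamma\in\cZ(1,1,C)$ such that $\gamma$ has a smooth density $f$ satisfying
\[
\|f^{(n)}\|_{L^1}\le(Cn^{1/(2k)})^n\quad(n\ge1).
\]
If $k=1$, then $\gamma$ can be taken to be Gaussian.
\end{lemma}

\begin{proof}
Set $p(z):=-(-z^2)^k$ and $q(z):=\int_{-1}^1(e^{zy}-1)\,dy$. Let $u_s$ be the real Schwartz function with Fourier transform $\exp(-st^{2k})$. For $B\ge0$, let $f$ be the convolution of $u_1$ with the compound Poisson law whose characteristic function is $e^{Bq(it)}$. We have $u_1^{(n)}=(u_{1/n}')^{*n}$ and $\|u_{1/n}'\|_{L^1}=n^{1/(2k)}\|u_1'\|_{L^1}$, which gives the bound on $f^{(n)}$.

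If $f\ge0$, then $f$ is a probability density with the entire characteristic function $\exp((Bq+p)(it))$, so its law belongs to $\cZ(1,1,C)$ for some $C$. For $k=1$ we take $B=0$. In general, we show by the saddle-point method that $f>0$ when $B$ is large.

Given $x\in\RR$, choose $\sigma\in\RR$ with $Bq'(\sigma)=x$. Shifting the contour in the inversion formula shows that $f(x)$ is a positive multiple of $\int_\RR e^{\Phi(t)+\Psi(t)}\,dt$, where
\[
\Phi(t):=B\int_{-1}^1(e^{ity}-1-ity)e^{\sigma y}\,dy,\qquad \Psi(t):=p(\sigma+it)-p(\sigma).
\]
Put $V:=Bq''(\sigma)$, so that $Be^{|\sigma|/2}/8\le V\le Be^{|\sigma|}$. The constants below depend only on $k$. For $|t|\le1$, we have
\begin{gather*}
\Re\Phi(t)\le-Vt^2/3,\qquad|\Phi(t)+Vt^2/2|\le V|t|^3,\\
|\Psi(t)|\le C(1+|\sigma|)^{2k}|t|\le C'B^{-1/2}\sqrt V\,|t|.
\end{gather*}
After the substitution $t=s/\sqrt V$, dominated convergence shows that $\sqrt V\int_{|t|\le1}e^{\Phi+\Psi}\,dt\to\sqrt{2\pi}$ as $B\to\infty$, uniformly in $\sigma$. For $|t|\ge1$, we have $\Re\Psi(t)\le C\sigma^{2k}-t^{2k}/2$ and
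\[
\Re\Phi(t)\le-Be^{|\sigma|/2}\int_{1/2}^1(1-\cos ty)\,dy\le-cBe^{|\sigma|/2}.
\]
Hence $\sqrt V\int_{|t|\ge1}e^{\Phi+\Psi}\,dt\to0$, also uniformly in $\sigma$. As $f$ is real, it is everywhere positive for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
We may suppose that $d=1$, by placing the examples on a coordinate axis. Let $k$ be the least integer greater than $a/2$, and let $\gamma,f$ be as in Lemma~\ref{L:kernel}. For large $R$, set
\[
n:=\lfloor R^a\rfloor,\qquad w:=\frac{\delta_{1/R}-\delta_0}8,\qquad S(z):=\sum_{j=1}^n\frac{(-1)^{j-1}}{j}z^j.
\]
In the convolution algebra of finite measures, define $\sigma_\pm:=S(\pm w)$ and $\nu:=\sum_{j=1}^n|w|^{*j}$. The measures $\sigma_\pm$ have total mass zero, and $0\le\nu+\sigma_\pm\le2\nu$. (Making a signed L\'evy measure positive in this way is a standard device for quasi-infinitely divisible laws; see \cite{LPS18}.) For a finite positive measure $\mu$, let $e(\mu):=\exp(\mu-\mu(\RR)\delta_0)$ be the associated compound Poisson law. We define
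\[
Q:=\gamma*e(\nu),\qquad P_\pm:=\gamma*e(\nu+\sigma_\pm)=Q*\exp(\sigma_\pm).
\]
These laws are zero-free, and they are infinitely divisible if $a<2$. Since $w^{*j}$ has zero first moment for $j\ge2$, the means of $P_\pm$ differ from that of $Q$ by $\pm1/(8R)$.

If $0\le\mu\le2\nu$, then
\[
g_{e(\mu)}(\xi)\le2\sum_{j=1}^n\Bigl(\frac{1+e^{|\xi|/R}}8\Bigr)^j.
\]
The right-hand side is at most $2$ for $|\xi|\le R$, and at most $e^{n|\xi|/R}\le\exp(|\xi|^a)$ for $|\xi|>R$. So all three laws belong to $\cZ(1,a,K_0)$, where $K_0$ depends only on $a$.

Next, $e^{S(z)}=1+z+O(z^{n+1})$, and the Taylor series of $e^{S(z)}$ is majorized by that of $1/(1-z)$. Thus
\[
\tfrac12(e^{S(z)}+e^{S(-z)})-1=\sum_{j>n}b_jz^j,\quad\text{where }|b_j|\le1.
\]
Since $\|w\|_\TV=1/4$, it follows that
\[
\bigl\|\tfrac12(P_++P_-)-Q\bigr\|_\TV\le\|\gamma*w^{*n}\|_\TV\le\frac{\|f^{(n)}\|_{L^1}}{(8R)^n}\le(CR^{a/(2k)-1})^n.
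\]
For large $R$, this is at most $\exp(-cR^a\log R)$, with $c>0$. It is therefore at most $\eps$ if $R$ is a large enough constant multiple of $1/\omega(\eps)$.

Finally, dilate the three laws by the factor $\eta:=\min\{1,K/K_0\}$. Convexity gives $g_P(\eta\xi)\le\eta g_P(\xi)$, so the dilated laws lie in $\cZ(1,a,K)$. Total variation is unchanged, and the means are multiplied by $\eta$.
\end{proof}

\section{Borel's theorem for approximate relations}\label{S:borel}

\subsection{Introduction}

Borel's theorem says that a relation $\sum_j\lambda_je^{g_j}=0$ between entire functions breaks up into smaller relations, in each of which the exponents differ by constants. Analogues in the disc go back to Bloch and to Cartan \cite{Ca28}. Cartan conjectured that a sequence of such relations in the disc has a subsequence that breaks up in a similar way. Eremenko \cite{Er96} disproved this and proposed a version on a smaller disc, which was recently proved by Eremenko, Xu and Zhang \cite{EXZ26}.

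These conjectures concern exact relations. Ours holds only approximately, and only on a very small disc. Outside that disc, the individual terms may be vastly larger than the reciprocal of the error, so the relation cannot simply be propagated by the three-circles theorem.

We write $\|f\|_r:=\max_{|z|\le r}|f(z)|$. Holomorphic on a closed disc means holomorphic on a neighbourhood of it.

\begin{theorem}\label{T:borel}
For each $n\ge1$, there exist $B\ge1$ and $c\in(0,1]$ with the following property. Let $g_1,\dots,g_n$ be holomorphic on the closed unit disc, with $g_j(0)=0$, and let $\lambda_1,\dots,\lambda_n\in\CC$ satisfy $\sum_j|\lambda_j|\le1$. Let $\theta\ge1$ and $0<\rho\le1/e$, and suppose that
\[
\max_j\|g_j\|_1\le e^\theta,\qquad\max_j\|g_j\|_\rho\le\theta,\qquad\Bigl\|\sum_{j=1}^n\lambda_je^{g_j}\Bigr\|_\rho\le\rho^{B\theta}.
\]
Then, for each $T\in[1,\theta]$, there is a partition of $\{1,\dots,n\}$ in which every block $I$ satisfies
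\[
\max_{j,k\in I}\|g_j-g_k\|_c\le T
\quad\text{and}\quad
\max_{k\in I}\Bigl\|\sum_{j\in I}\lambda_je^{g_j-g_k}\Bigr\|_c\le e^{-T}.
\]
\end{theorem}

The exponent in $\rho^{B\theta}=\exp(-B\theta\log(1/\rho))$ contains only the first power of $\log(1/\rho)$, whatever the value of $n$. This is what yields the correct power of $\log\log(1/\eps)$ in Theorem~\ref{T:main}.

We shall use the operator $\partial f(z):=zf'(z)$. By Cauchy's inequality,
\begin{equation}\label{E:cauchy}
\|\partial f\|_r\le\frac{\|f\|_{r'}}{\log(r'/r)}\quad(0<r<r').
\end{equation}

\subsection{Relations with holomorphic coefficients}

We begin with an estimate for two terms.

\begin{lemma}\label{L:two}
Let $0<\delta\le1/8$, let $r:=1-4\delta$ and let $\tau\ge1$. Let $A,B,g$ be holomorphic on the closed unit disc, with $g(0)=0$. Suppose that $\|A\|_1,\|B\|_1\le e^\tau$, that $\|A\|_r,\|B\|_r\ge e^{-\tau}$, and that
\[
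\|B\,\partial A-A\,\partial B+AB\,\partial g\|_1\le\exp(-10\tau/\delta^3).
\]
Then $\|g\|_r\le22\tau/\delta^4$.
\end{lemma}

\begin{proof}
We first find a circle on which neither $A$ nor $B$ is too small. In the open unit disc, write
\[
U_A:=\tau-\log|A|=H+\sum_wG(\cdot,w),\qquad G(z,w):=\log\Bigl|\frac{1-\overline wz}{z-w}\Bigr|,
\]
where $H\ge0$ is harmonic and $w$ runs over the zeros of $A$, with multiplicity. The identity $|1-\overline wz|^2-|z-w|^2=(1-|z|^2)(1-|w|^2)$ gives
\[
\frac{(1-|z|)(1-|w|)}8\le G(z,w)\le\frac{1-|w|}{|z-w|^2}.
\]
We have $U_A\le2\tau$ at some point of modulus at most $r$. Therefore $\sum_w(1-|w|)\le4\tau/\delta$ and, by Harnack's inequality, $H(z)\le\tau/\delta^2$ for $|z|\le1-2\delta$.

The average of $\max_{|z|=s}G(z,w)$ over $s\in[1-3\delta,1-2\delta]$ is at most $(1-|w|)/\delta^2$. For $|w|\ge1-\delta$, this follows from the upper bound above. For $|w|<1-\delta$, we use instead the bound $\log(2/|s-|w||)$, whose average is at most $\log(4e/\delta)\le1/\delta$. Thus the average of $\max_{|z|=s}U_A$ is at most $5\tau/\delta^3$. The same holds for $B$, so some $s$ in this interval satisfies
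\[
\max_{|z|=s}U_A+\max_{|z|=s}U_B\le10\tau/\delta^3.
\]

On the circle $|z|=s$, we now have $|\partial A/A-\partial B/B+\partial g|\le1$, so the oscillation of $\log|Ae^g/B|$ there is at most $\pi$. Hence the oscillation of $\Re g$ is at most $11\tau/\delta^3$. Since $\Re g$ has mean zero, it is at most $11\tau/\delta^3$ on the circle. As $s-r\ge\delta$, the Borel--Carath\'eodory inequality gives the result.
\end{proof}

For $\kappa\ge2$, call a triple of radii $0<\rho<r<r'$ \emph{$\kappa$-regular} if
\[
\kappa\log(r'/r)\ge1+\log(r'/\rho).
\]
The proof of the next lemma follows Borel's method of eliminating one term at a time by differentiation.

\begin{lemma}\label{L:coeff}
Define $p_1:=3$ and $p_s:=5p_{s-1}+21$. Let $(\rho,r,r')$ be $\kappa$-regular and let $\theta\ge1$. For $1\le j\le s$, let $A_j,g_j$ be holomorphic on $|z|\le r'$, with
\[
g_j(0)=0,\qquad\|g_j\|_\rho\le\theta,\qquad\|g_j\|_{r'}\le e^\theta,\qquad\|A_j\|_{r'}\le e^\theta.
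\]
Suppose that $\|g_j-g_k\|_r\ge\kappa^{p_s}\theta$ whenever $j\ne k$, and that $F:=\sum_jA_je^{g_j}$ satisfies $\|F\|_\rho\le\exp(-\kappa^{p_s}\theta)$. Then $\|A_j\|_r\le e^{-\theta}$ for all $j$.
\end{lemma}

\begin{proof}
If $s=1$, then $\log\|A_1\|_\rho\le-(\kappa^3-1)\theta$, and the three-circles theorem gives $\log\|A_1\|_r\le\theta-(\kappa^3-1)\theta/\kappa\le-\theta$.

Now let $s\ge2$, and assume the result for $s-1$. Write $q:=p_{s-1}$, $p:=p_s$ and $\tau:=3\kappa^q\theta$. If $\|A_j\|_r\le e^{-\tau}$ for some $j$, then
\[
\|F-A_je^{g_j}\|_\rho\le2\exp(-2\kappa^q\theta)\le\exp(-\kappa^q\theta),
\]
and the inductive hypothesis finishes the proof. So suppose that $\|A_j\|_r>e^{-\tau}$ for all $j$. We shall reach a contradiction.

Set $B_j:=A_s\,\partial A_j-A_j\,\partial A_s+A_jA_s\,\partial(g_j-g_s)$. Then
\[
F_1:=\sum_{j<s}B_je^{g_j}=A_s\,\partial F-(\partial A_s+A_s\,\partial g_s)F.
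\]
Choose $r_1,r_2$ so that $r,r_1,r_2,r'$ is a geometric progression. Its ratio is at least $e^{1/(3\kappa)}$. By \eqref{E:cauchy},
\[
\|B_j\|_{r_2}\le12\kappa e^{3\theta}\le\exp(\kappa^3\theta),\qquad
\|F_1\|_{\rho/e}\le7\kappa e^{2\theta}\|F\|_\rho\le\exp(-\kappa^{p-1}\theta).
\]
The triple $(\rho/e,r_1,r_2)$ is $6\kappa$-regular, hence $\kappa^4$-regular. Also $p-1=4q+(q+20)$. We may therefore apply the inductive hypothesis to $F_1$, with $\kappa^4$ and $\kappa^{q+20}\theta$ in place of $\kappa$ and $\theta$. Putting $\delta:=\kappa^{-5}$, we obtain
\[
\|B_1\|_{r_1}\le\exp(-\kappa^{q+20}\theta)\le\exp(-10\tau/\delta^3).
\]
Now $r/r_1\le e^{-1/(3\kappa)}\le1-1/(4\kappa)\le1-4\delta$. So Lemma~\ref{L:two}, rescaled to the disc of radius $r_1$, applies to $A_1$, $A_s$ and $g_1-g_s$. It gives
\[
\|g_1-g_s\|_r\le66\kappa^{q+20}\theta<\kappa^p\theta,
\]
contrary to hypothesis.
\end{proof}

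\subsection{Splitting a relation}

For the rest of this section, the $g_j$ are holomorphic on the closed unit disc and vanish at $0$, all radii lie in $(0,1]$, and $\sum_j|\lambda_j|\le1$. For a non-empty set of indices $J$, put
\[
M_J(r):=\max_{j,k\in J}\|g_j-g_k\|_r,\qquad
E_J(r):=\max_{k\in J}\Bigl\|\sum_{j\in J}\lambda_je^{g_j-g_k}\Bigr\|_r.
\]
Both functions are continuous and non-decreasing, and $E_J\le\exp M_J$. By Schwarz's lemma, $M_J(r)/r$ is also non-decreasing. We say that $J$ is \emph{$(r,\theta)$-balanced} if $M_J(r)\le\theta$ and $E_J(r)\le e^{-\theta}$. Our goal is a partition into $(c,T)$-balanced sets.

\begin{lemma}\label{L:split}
For each $n\ge2$, there exists $b\ge1$ with the following property. Let $|J|\le n$, let $(\rho,r,r')$ be $\kappa$-regular, let $\theta\ge1$, and suppose that
\[
M_J(\rho)\le\theta,\quad M_J(r)\ge\kappa^b\theta,\quad M_J(r')\le e^\theta,\quad E_J(\rho)\le\exp(-\kappa^b\theta).
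\]
Then, for some $\theta'\in[\theta,\kappa^b\theta]$, the set $J$ can be partitioned into two or more $(r,\theta')$-balanced sets.
\end{lemma}

\begin{proof}
We group the indices on several concentric discs and look for two consecutive groupings that agree. (A comparison of this kind is also used in \cite{EXZ26}.)

Let $p:=p_n$ and $b:=n^2(p+1)+n$. Let $r=r_0<\dots<r_n=r'$ be a geometric progression, and set $\theta_i:=(n\kappa^{np})^{n-i}\theta$. Note that $n\theta_0\le\kappa^b\theta$. Let $\Gamma_i$ be the graph on $J$ in which $j,k$ are adjacent if $\|g_j-g_k\|_{r_i}\le\theta_i$. Then $\Gamma_0\supset\dots\supset\Gamma_n$, and $\Gamma_0$ is disconnected because $M_J(r)\ge n\theta_0$. Each graph has at most $n$ components, so, for some $i<n$, the graphs $\Gamma_i$ and $\Gamma_{i+1}$ have the same components.

Put $\theta':=n\theta_{i+1}$. Each component $I$ satisfies $M_I(r_{i+1})\le\theta'$. Choose any $k_I\in I$, and set $A_I:=\sum_{j\in I}\lambda_j\exp(g_j-g_{k_I})$. Then $\|A_I\|_{r_{i+1}}\le e^{\theta'}$. For distinct components $I,I'$, we have
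\[
\|g_{k_I}-g_{k_{I'}}\|_{r_i}>\theta_i=(\kappa^n)^p\theta'.
\]
Also, for a fixed $k\in J$,
\[
\Bigl\|\sum_IA_I\exp(g_{k_I}-g_k)\Bigr\|_\rho\le E_J(\rho)\le e^{-\theta_i}.
\]
The triple $(\rho,r_i,r_{i+1})$ is $n\kappa$-regular, hence $\kappa^n$-regular. Lemma~\ref{L:coeff} gives $\|A_I\|_{r_i}\le e^{-\theta'}$. As the $k_I$ were arbitrary, each $I$ is $(r,\theta')$-balanced.
\end{proof}

We apply this lemma in two ways. The first moves the relation from a small disc to a disc of fixed size.

\begin{lemma}\label{L:expand}
For each $n\ge1$, there exist $B_n\ge1$ and $c_n\in(0,1]$ with the following property. If $|J|\le n$, if $\theta,\ell\ge1$, and if
\[
M_J(1)\le e^\theta,\qquad M_J(e^{-\ell})\le\theta,\qquad E_J(e^{-\ell})\le\exp(-B_n\theta\ell),
\]
then $J$ can be partitioned into $(c_n,\theta)$-balanced sets.
\end{lemma}

\begin{proof}
We use induction on $n$, starting with $B_1=c_1=1$. Let $n\ge2$, let $b$ be as in Lemma~\ref{L:split}, and write $B:=B_{n-1}$. Choose $\ell_0\ge1$ so that $e^{t/2}\ge6^bBt$ for all $t\ge\ell_0$. Set $B_n:=6^bB+1$ and $c_n:=\min\{c_{n-1},e^{-2\ell_0}\}$.

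Let $t$ be the least number in $[1,\ell]$ such that $M_J(e^{-t})\le\theta$. We claim that
\begin{equation}\label{E:propagate}
E_J(e^{-2t})\le\exp(\theta-B_n\theta t)\le\exp(-6^bB\theta t).
\end{equation}
If $2t\ge\ell$, this follows from monotonicity. Otherwise, apply the three-circles theorem with radii $e^{-\ell}<e^{-2t}<e^{-t}$. The inner circle has weight $t/(\ell-t)\ge t/\ell$, and $E_J(e^{-t})\le e^\theta$, so the claim follows.

If $t\le\ell_0$, then \eqref{E:propagate} shows that $J$ itself is $(c_n,\theta)$-balanced. If $t>\ell_0$, then $M_J(e^{-t})=\theta$ by minimality, and so
\[
M_J(e^{-t/2})\ge e^{t/2}\theta\ge6^bB\theta t.
\]
Apply Lemma~\ref{L:split} to the $6$-regular triple $(e^{-2t},e^{-t/2},1)$, with $B\theta t$ in place of $\theta$. It partitions $J$ into proper subsets $I$ that are $(e^{-t/2},\theta')$-balanced, where $B\theta t\le\theta'\le e^{t/2}\theta$. For each of them,
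\[
M_I(e^{-t})\le e^{-t/2}\theta'\le\theta\quad\text{and}\quad E_I(e^{-t})\le\exp(-B_{n-1}\theta t).
\]
The inductive hypothesis now applies to $I$, with $t$ in place of $\ell$.
\end{proof}

The second application lowers the level from $\theta$ to $T$, while shrinking the disc by a factor independent of both.

\begin{lemma}\label{L:refine}
For each $n\ge1$, there exists $c_n'\in(0,1]$ such that, if $1\le T\le\theta$, then every $(r_0,\theta)$-balanced set $J$ with $|J|\le n$ can be partitioned into $(c_n'r_0,T)$-balanced sets.
\end{lemma}

\begin{proof}
Again we use induction, with $c_1'=1$. By rescaling, we may suppose that $r_0=1$. Let $n\ge2$, let $b$ be as in Lemma~\ref{L:split}, and put $\eta:=1/(4b)$. Choose $X\ge9$ so large that
\[
\sum_{i\ge0}(2^iX)^{-\eta}\le\tfrac12\quad\text{and}\quad x^\eta\ge1+\log(2\sqrt x)\quad(x\ge X).
\]
Set $c_n':=\min\{c_{n-1}'/2,1/(2X)\}$. If $M_J(1/2)\le XT$, then $J$ itself is $(1/(2X),T)$-balanced. So suppose that $M_J(1/2)>XT$.

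We select two radii by the argument of Borel's growth lemma. Put $s_0:=1/2$ and $s_{i+1}:=s_i+(M_J(s_i)/T)^{-\eta}$, stopping as soon as $M_J(s_{i+1})\le2M_J(s_i)$. The choice of $X$ keeps all these radii in $[1/2,1]$, and the process stops because $M_J$ is bounded. We obtain $1/2\le r<r'\le1$ and $x>X$ such that
\[
M_J(r)=Tx,\qquad M_J(r')\le2Tx,\qquad r'-r=x^{-\eta}.
\]
Set $\kappa:=x^{2\eta}$, $\theta_*:=T\sqrt x$ and $\rho:=r/\sqrt x$. The triple $(\rho,r,r')$ is $\kappa$-regular, since $\kappa\log(r'/r)\ge x^\eta$ and $r'/\rho\le2\sqrt x$. Moreover,
\[
M_J(\rho)\le\theta_*,\qquad M_J(r)=\kappa^b\theta_*,\qquad M_J(r')\le2\theta_*^2\le e^{\theta_*}.
\]
Finally, $\kappa^b\theta_*=M_J(r)\le\theta$, so $E_J(\rho)\le\exp(-\kappa^b\theta_*)$. By Lemma~\ref{L:split}, we can partition $J$ into proper subsets that are $(1/2,\theta')$-balanced, where $\theta'\ge\theta_*\ge T$. The inductive hypothesis applies to each of them.
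\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:borel}]
Take $B:=2B_n+1$ and $c:=c_nc_n'$. The set $\{1,\dots,n\}$ satisfies the hypotheses of Lemma~\ref{L:expand}, with $\ell=\log(1/\rho)$ and with $2\theta$ in place of $\theta$. Apply that lemma, and then apply Lemma~\ref{L:refine} to each block.
\end{proof}

\section{Recovering the mixing measure}\label{S:upper}

\subsection{Introduction}

Theorem~\ref{T:borel} will give us groups of laws whose cumulant generating functions have bounded differences on a large ball. The following lemma converts this into a bound on the Wasserstein distance.

\begin{lemma}\label{L:smooth}
Let $P,Q$ be zero-free laws on $\RR^d$, and suppose that $|g_P(\zeta)-g_Q(\zeta)|\le1$ for all $\zeta\in\CC^d$ with $\|\zeta\|\le s$. Then $W(P,Q)\le C_d/s$, where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
By dilation, we may take $s=1$. Fix a probability density $u$ in the Schwartz class whose characteristic function $\hat u$ is supported in $\frac12\BB$. By Cauchy's inequalities, each derivative of
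\[
\chi(\xi):=\exp\bigl(g_P(i\xi)-g_Q(i\xi)\bigr)\hat u(\xi)
\]
is bounded independently of $P$ and $Q$. So $\chi=\hat v$, where $\int v=1$ and $\int\|y\||v(y)|\,dy$ is bounded in terms of $d$. Comparing Fourier transforms, we see that $P*u=Q*v$. Hence, for every $1$-Lipschitz function $f$,
\begin{align*}
\Bigl|\int f\,d(P-Q)\Bigr|
&\le\Bigl|\int f\,d(P-P*u)\Bigr|+\Bigl|\int f\,d(Q*v-Q)\Bigr|\\
&\le\int\|y\|\bigl(u(y)+|v(y)|\bigr)\,dy.\qedhere
\end{align*}
\end{proof}

To pass from lines to the whole space, we use the inequality of Brudnyi and Ganzburg \cite{BG73}: if $h$ is a real polynomial of degree at most $q$ on $\RR^d$, and if $V\subset\BB$ has Lebesgue measure $|V|>0$, then
\begin{equation}\label{E:remez}
\sup_\BB|h|\le\bigl(4d|\BB|/|V|\bigr)^q\sup_V|h|.
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Let $n:=2m$, and write $\frac12(\Lambda-\Lambda')=\sum_{j=1}^n\lambda_j\delta_{P_j}$, where $\sum_j|\lambda_j|\le1$ and $\sum_j\lambda_j=0$. Repetitions and zero coefficients are allowed. Put $g_j:=g_{P_j}$. Since $\Re g_j(\zeta)\le g_j(\Re\zeta)$, condition \eqref{E:tail} and the Borel--Carath\'eodory inequality give
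\begin{equation}\label{E:growth}
|g_j(\zeta)|\le2K\exp\bigl((2\|\zeta\|)^a\bigr)\quad(\zeta\in\CC^d).
\end{equation}

We first work on one line. For $v\in\BB$, let $F_v(z):=\sum_j\lambda_j\exp g_j(zv)$. This function is bounded by $\eps$ on the segment $[-i,i]$, and by a constant on $|z|\le2$. By the two-constants theorem, $\|F_v\|_1\le C_0\eps^\alpha$, where $\alpha>0$ is absolute and $C_0$ depends only on $a,K$.

Let $B,c$ be as in Theorem~\ref{T:borel}. Fix $\beta\in(0,1)$ with $B(3\beta)^a\le\alpha/2$, and set
\[
R:=\beta/\omega(\eps),\qquad\theta:=(3R)^a,\qquad\rho:=1/R.
\]
For small $\eps$ we have $\log R\le\log\log(1/\eps)$, and so $\rho^{B\theta}\ge\eps^{\alpha/2}\ge C_0\eps^\alpha$. Together with \eqref{E:growth}, this shows that, for small $\eps$, Theorem~\ref{T:borel} applies to the functions $z\mapsto g_j(Rzv)$. Thus, for each $T\in[1,R]$ and each $v\in\BB$, there is a partition of $\{1,\dots,n\}$ whose blocks $I$ satisfy
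\begin{equation}\label{E:blocks}
\Bigl|\sum_{j\in I}\lambda_j\Bigr|\le e^{-T},\qquad|g_j(zv)-g_k(zv)|\le T\quad(j,k\in I,\ |z|\le cR).
\end{equation}

Next we remove the dependence on $v$. Fix $T$. For each partition, the vectors $v\in\BB$ satisfying \eqref{E:blocks} form a closed set. There are at most $n^n$ partitions, so one of them works on a set $V$ with $|V|\ge n^{-n}|\BB|$. Let $j,k$ lie in one of its blocks, and expand $g_j-g_k=\sum_{q\ge1}h_q$ into real homogeneous polynomials. Cauchy's inequalities give $|h_q|\le T(cR)^{-q}$ on $V$. If $\zeta=x+iy$, then $2^{-q}h_q(\zeta)$ is a Fourier coefficient of $t\mapsto h_q(x\cos t+y\sin t)$, so $|h_q(\zeta)|\le(2\|\zeta\|)^q\sup_\BB|h_q|$. Using \eqref{E:remez}, we obtain
\[
|h_q(\zeta)|\le T(C_1\|\zeta\|/R)^q,\quad\text{where }C_1:=8dn^n/c.
\]
Summing over $q$ shows that $|g_j-g_k|\le1$ for $\|\zeta\|\le R/(2C_1T)$. By Lemma~\ref{L:smooth}, the blocks of this partition satisfy
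\begin{equation}\label{E:clusters}
\Bigl|\sum_{j\in I}\lambda_j\Bigr|\le e^{-T},\qquad W(P_j,P_k)\le C_2T/R\quad(j,k\in I).
\end{equation}
We may take the constant $C_2$ to exceed the diameter of $\cZ$.

Finally, let $\psi$ be $1$-Lipschitz on $\cZ$. Relabel so that the numbers $\psi_j:=\psi(P_j)$ are non-decreasing. Summation by parts gives
\[
\sum_j\lambda_j\psi_j=\sum_{i=1}^{n-1}(\psi_{i+1}-\psi_i)\sum_{j>i}\lambda_j.
\]
Fix $i$, and define $T\in[0,R]$ by $\psi_{i+1}-\psi_i=2C_2T/R$. If $T<1$, then the $i$-th term has modulus at most $2C_2/R$. If $T\ge1$, then $\{j:j>i\}$ is a union of blocks of the partition in \eqref{E:clusters}, and the term has modulus at most $2C_2nTe^{-T}/R$. In both cases it is at most $2C_2n/R$. Hence
\[
\cW(\Lambda,\Lambda')\le4C_2n^2/R=(4C_2n^2/\beta)\,\omega(\eps).\qedhere
\]
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem~\ref{T:minimax}]
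For the lower bound, we use Le Cam's two-point argument. Apply Theorem~\ref{T:main}(ii) with $\eps=1/N$. The laws of the sample under $\frac12(\delta_{P_+}+\delta_{P_-})$ and under $\delta_Q$ differ by at most $1$ in norm, so their minimum has mass at least $1/2$. By the triangle inequality, the two risks of any estimator add up to at least $c\,\omega(1/N)/2$.

For the upper bound, let $\hat\phi$ be the empirical characteristic function. The moments of $P_\Lambda$ are uniformly bounded, so each derivative of $\hat\phi-\phi_{P_\Lambda}$ of order at most $d$ has mean square $O(1/N)$, uniformly in $\xi$ and $\Lambda$. By the Sobolev inequality, $\EE\sup_\BB|\hat\phi-\phi_{P_\Lambda}|^2=O(1/N)$. Thus, outside an event of probability $O(N^{-1/2})$, we have $\sup_\BB|\hat\phi-\phi_{P_\Lambda}|\le N^{-1/4}$.

Fix a sequence $(\Lambda_i)$ in $\cM_m$ such that the functions $\phi_{P_{\Lambda_i}}$ are uniformly dense on $\BB$ among those arising from $\cM_m$. Let $\hat\Lambda$ be the first $\Lambda_i$ with $\sup_\BB|\phi_{P_{\Lambda_i}}-\hat\phi|\le2N^{-1/4}$, or $\Lambda_1$ if there is none. Outside the exceptional event, Theorem~\ref{T:main}(i) gives
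\[
\cW(\hat\Lambda,\Lambda)\le C\omega(3N^{-1/4})=O(\omega(1/N)).
\]
Since $\cW$ is bounded, the exceptional event contributes only $O(N^{-1/2})$ to the risk.
\end{proof}

\section{Gaussian mixtures and $t$-mixtures}\label{S:lines}

\subsection{Introduction}

Let $d\ge2$ and $D:=(d^2+d)/2$. In the terminology of \cite{FMR23,FMR24}, a subset of $\RR^d$ is an \emph{sm-uniqueness set} if no non-zero real quadratic form vanishes on it. It is a \emph{strong} sm-uniqueness set if this is true of each of its $D$-element subsets. We write $P_{\langle x\rangle}$ for the projection of $P$ onto the line spanned by $x$.

Let $\cP$ be either the family of non-degenerate Gaussian measures on $\RR^d$ or the family of $t$-distributions on $\RR^d$ (with positive integer degrees of freedom). We need two known facts.

\begin{itemize}
\item Two members of $\cP$ with the same projections onto the lines of an sm-uniqueness set are equal \cite[Theorems~1 and~2]{FMR23}.
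\item The distinct projections of members of $\cP$ onto any one line are linearly independent (see \cite[Theorems~3.1 and~3.2]{FMR24}).
\end{itemize}

By \cite[Theorems~4.1 and~4.2]{FMR24}, every strong sm-uniqueness set with $(2m-1)(D-1)+1$ vectors distinguishes mixtures of $m$ members of $\cP$. The examples in that paper show, in the Gaussian case, that at least $D$ vectors are needed, and at least $m+1$ when $d=2$. For $d=m=2$, its authors prove that four vectors can fail, and report calculations indicating that five suffice.

\subsection{The exact number of lines}

\begin{theorem}\label{T:lines}
Let $d\ge2$ and $m\ge2$.
\begin{enumerate}[\normalfont(i)]
\item Let $S$ be a strong sm-uniqueness set with at least $m(D-1)+1$ vectors. Let $P$ be a mixture of at most $m$ members of $\cP$, and let $Q$ be any finite mixture of members of $\cP$. If $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$, then $P=Q$.
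\item There exist a strong sm-uniqueness set $S$ with $m(D-1)$ vectors and distinct mixtures $P,Q$, each of $m$ members of $\cP$, such that $P_{\langle x\rangle}=Q_{\langle x\rangle}$ for all $x\in S$.
\end{enumerate}
\end{theorem}

Part~(i) adapts the counting argument of R\'enyi \cite{Re52} and Heppes \cite{He56} for point masses; see also \cite[Theorem~4]{DWTLB25}. For part~(ii), we place the regular polygon of \cite{He56} and \cite[Section~4.5]{FMR24} in the space of covariance matrices. Each symmetry of the polygon then accounts for a whole cone of directions. A related example for three point masses appears in \cite[Remark~3.1]{LS26}.

\begin{proof}
(i) Suppose that $P\ne Q$. Write $Q-P=\sum_j\lambda_jP_j$, where the $P_j\in\cP$ are distinct, $\lambda_1>0$, and at most $m$ of the $\lambda_j$ are negative. By linear independence, for each $x\in S$ there is an index $j$ with $\lambda_j<0$ and $(P_j)_{\langle x\rangle}=(P_1)_{\langle x\rangle}$. Some $j$ occurs for at least $D$ vectors $x$. These form an sm-uniqueness set, so $P_j=P_1$, a contradiction.

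(ii) Let $\Omega(x):=(x_1+ix_2)^2+x_3^2$, omitting the last term if $d=2$. For $j\in\ZZ/2m\ZZ$, define a positive-definite matrix $\Sigma_j$ by
\[
x^T\Sigma_jx:=2\|x\|^2+\Re\bigl(e^{-i\pi j/m}\Omega(x)\bigr).
\]
Let $P_j\in\cP$ be centred at $0$ with scale matrix $\Sigma_j$, using a common number of degrees of freedom in the case of $t$-distributions. Let $P$ and $Q$ be the averages of the $P_j$ over even and odd $j$ respectively. On the first coordinate axis, $P_0$ has strictly larger scale than every other $P_j$, so $P\ne Q$ by linear independence.

For $1\le l\le m$, put $\alpha_l:=(2l-1)\pi/(2m)$ and $F_l(x):=\Im(e^{-i\alpha_l}\Omega(x))$. No two of these quadratic forms are proportional. If $F_l(x)=0$, then $x^T\Sigma_jx$ is invariant under $j\mapsto2l-1-j$. This map interchanges even and odd indices, so $P_{\langle x\rangle}=Q_{\langle x\rangle}$. It remains to choose $D-1$ vectors on each cone $\{F_l=0\}$ so that together they form a strong sm-uniqueness set.

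If $d=2$, then each cone consists of two lines, and the resulting $2m$ lines are distinct. A non-zero binary quadratic form vanishes on at most two lines, so we may take one non-zero vector on each.

Suppose that $d\ge3$. Since $\sin\alpha_l>0$, there are linear coordinates, depending on $l$, in which $F_l=y_1y_2-y_3^2$. In these coordinates, the polynomial map
\[
\varphi_l(u,v,y_4,\dots,y_d):=(u^2,v^2,uv,y_4,\dots,y_d)
\]
takes its values in the cone. Comparing monomials shows that the only quadratic forms vanishing on its image are the multiples of $F_l$. Hence the sets $X_l:=\{xx^T:x\in\varphi_l(\RR^{d-1})\}$ span distinct hyperplanes in the $D$-dimensional space of symmetric matrices.

Take any list of $D$ of the sets $X_l$ in which no set occurs more than $D-1$ times. Any $s$ members of the list span a space of dimension at least $s$: the dimension is $D-1$ if they are all the same, and $D$ otherwise. By Rado's theorem \cite{Ra42}, this condition ensures that the list has linearly independent representatives.

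Now take $D-1$ vectors from the image of each $\varphi_l$, with independent parameters. For any $D$ of these vectors, the determinant formed from the coordinates of the matrices $xx^T$ is a polynomial in the parameters. We have just shown that it is not identically zero. Choose parameters at which none of these finitely many polynomials vanishes. Then the $m(D-1)$ vectors are distinct, and any $D$ of them form an sm-uniqueness set.
\end{proof}

\section{Concluding remarks}\label{S:conclusion}

Theorems~\ref{T:main} and~\ref{T:minimax} are sharp in $\eps$ and $N$, but we have made no attempt to optimize their constants, which grow very rapidly with $m$. It would be interesting to know whether polynomial dependence on $m$ is possible. Both theorems describe the worst case over $\cM_m$. The components in our examples approach one another, so faster rates at a fixed mixture are not excluded.

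Theorem~\ref{T:lines} is also a worst-case result. It gives the least size at which \emph{every} strong sm-uniqueness set succeeds, and it does not address specially chosen or random lines. For point masses, that different problem is studied in \cite{DWTLB25,LS26}.

\end{document}
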